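# Exponential Stabilization of Linear Systems by Block Nearest-Action Control with Arbitrarily Coarse Logarithmic Input Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear time-invariant plants whose input is confined to countably many points on finitely many rays and is held constant between sampling instants. An observer-based controller applies the nearest-action rule to blocks of consecutive actions. For logarithmically spaced actions with any ratio $\lambda>1$, global exponential stabilization is possible if and only if the plant is detectable and its modes in the closed right half-plane satisfy a Brammer-type condition on the directions. In that case every sampling period works, except for finitely many in each bounded interval. No positive realness is needed. For a fixed period, all decay rates are attainable if and only if every mode of the sampled plant is observable, is controllable along the given directions, and has an eigenvalue $\mu$ with $\mu^a\ne\lambda^b$ for all integers $a\ge1$ and $b$. In particular, the Elia–Mitter limit on quantizer coarseness disappears when quadratic stability is replaced by exponential stability. Exponential practical stability is obtained for uniformly spaced actions under non-pathological sampling, and for general sector-bounded scaling factors under fast sampling.

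## 1. Introduction

An actuator built from pumps, valves or thrusters may offer only a few directions of actuation and a discrete range of magnitudes. The designer then needs to know which plants can still be stabilized, how fast, and how widely the magnitudes may be spaced.

Nearest-action control (NAC) replaces a desired input by the closest realizable one. With finitely many actions it practically stabilizes passive systems under an observability assumption [2], and added switching gives asymptotic stability [3]. Almuzakki, Jayawardhana, Tanwani and Vakis [1] extended the action set along its rays to obtain global exponential convergence for linear plants. Their main result [1, Proposition 2] and its uniform and logarithmic versions assume a controllable and observable square plant, directions that positively span the input space, and a strict positive realness condition. The last condition couples the plant to the spacing of the magnitudes. The input may switch arbitrarily fast.

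Fast switching can compensate for coarse magnitudes; see, e.g., [4]. At a prescribed sampling period the known theory imposes a limit. Elia and Mitter [5] proved that quadratic stabilization of a single-input plant forces the ratio $\lambda$ of a logarithmic quantizer to satisfy
$$\lambda\le \frac{M+1}{M-1},$$
where $M$ is the product of the moduli of the unstable sampled eigenvalues. The sector-bound approach [6] and its multi-input and data-driven developments [7, 8] also need a sufficiently fine quantizer. Dynamically scaled schemes [9, 10] use few symbols, but they do not keep the actuator values in a prescribed set.

In this paper we keep the action sets of [1] and apply the nearest-action rule to blocks of actions, using a state estimate. We prove three results.

1. For a fixed ratio and sampling period, we characterize when every decay rate is attainable (Theorem 1). Besides observability and controllability along the given directions, the only obstruction is an arithmetic resonance between $\lambda$ and an eigenvalue. The size of the eigenvalues plays no role.
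2. For every ratio, we give a necessary and sufficient condition for global exponential stabilization, valid at all sampling periods outside a locally finite set (Theorem 2). The controllability, observability and spanning assumptions of [1] already imply this condition. The exceptional set cannot be omitted.
3. Under the same condition we obtain exponential practical stabilization with uniformly-extended actions at every non-pathological period, and with the general action sets of [1] at all small periods (Theorem 3).

To our knowledge, it has not been shown before that arbitrarily coarse logarithmic inputs suffice for unstable plants at a fixed sampling period. The cost is a dynamic, model-based controller with possibly long blocks and large transients. Some change to the controller or the hypotheses of [1] is unavoidable: Section 4 gives a counterexample to [1, Proposition 2] as stated.

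Several ingredients are borrowed. The eigenvector conditions come from controllability with positive inputs [11, 12]. Nearest-point selection of input sequences appears in finite-set predictive control [13], and arithmetic effects in quantized reachability appear in [14]. Our main construction is inspired by double-base number systems, where greedy expansions in two multiplicatively independent bases are unusually short [15, 16]. Here one base is a matrix, and each of its powers can be used only once because it corresponds to one sampling instant. We handle this restriction with Weyl's equidistribution method and a sumset argument in the manner of Steinhaus [17].

Section 2 defines the controller and the conditions on the plant. Section 3 contains the main results, Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries and Problem Formulation

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $r(\cdot)$ for the spectral radius, and $\lambda^{\mathbb Z}=\{\lambda^j:j\in\mathbb Z\}$. A family of vectors *positively spans* a space if its finite nonnegative combinations fill that space. A subset of $(0,\infty)$ is *locally finite* if it has finitely many points in each interval $(0,T]$. For a nonempty closed set $\mathcal V$, the nearest-action map is $\phi_{\mathcal V}(z)=\arg\min_{v\in\mathcal V}\|v-z\|$. The letter $c$ denotes a positive constant that may change from line to line.

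### 2.1. Plant, action sets and sampling

Consider
$$\dot x=Ax+B(u+\Delta),\qquad y=Cx, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the output has any dimension, and $\Delta$ is a locally essentially bounded disturbance. Let $\mathcal U=\{u_1,\dots,u_p\}$ consist of unit vectors, and let $\mathcal Q\subset[0,\infty)$ be closed with $0\in\mathcal Q$. The realizable actions are
$$\mathcal U^{\rm ext}=\{qu_i:q\in\mathcal Q,\ 1\le i\le p\}.$$
The logarithmic extension $\mathcal U_l^\lambda$ has $\mathcal Q=\{0\}\cup\lambda^{\mathbb Z}$ with $\lambda>1$. The uniform extension $\mathcal U_u^\lambda$ has $\mathcal Q=\lambda\mathbb Z_{\ge0}$ with $\lambda>0$.

The input equals $v_k\in\mathcal U^{\rm ext}$ on $[kh,(k+1)h)$. For $\Delta=0$, the samples $x_k=x(kh)$ satisfy
$$x_{k+1}=Fx_k+Hv_k,\qquad F=e^{Ah},\quad H=\int_0^he^{At}\,dt\;B. \tag{2}$$

An eigenvalue $s$ of $A$ is *$\mathcal U$-controllable* if each associated left eigenvector $w$ satisfies $w^*Bu_i\neq0$ for some $i$ and, when $s$ and $w$ are real, $w^\top Bu_i>0$ for some $i$. For a discrete-time pair $(F,H)$ we use the same definition, but impose the sign condition only at positive eigenvalues. An eigenvalue is *observable* if none of its right eigenvectors lies in $\ker C$. For $\beta\ge0$, consider the following condition.

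- **(H$_\beta$)** Every eigenvalue $s$ of $A$ with $\operatorname{Re}s\ge-\beta$ is $\mathcal U$-controllable and observable.

If the plant is controllable and observable and $0\in\operatorname{int}\operatorname{conv}\mathcal U$, as in [1], then (H$_\beta$) holds for all $\beta$. Fewer directions may suffice. If $A$ has no real eigenvalue, a single direction can be enough.

We call $h$ *regular* (non-pathological) if no two distinct points of $\operatorname{spec}(A)\cup\{0\}$ differ by an integer multiple of $2\pi\mathrm i/h$. The other periods form a locally finite set. For regular $h$, the integral in (2) is invertible and commutes with $A$, so $(F,H)$ is similar to $(F,B)$. Moreover, $F$ and $A$ have the same left and right eigenvectors, and an eigenvalue $e^{sh}$ is real only if $s$ is real. Thus $\mathcal U$-controllability and observability pass from $s$ to $e^{sh}$.

### 2.2. Block nearest-action control

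For a *word* $\mathbf v=(v_0,\dots,v_{N-1})\in(\mathcal U^{\rm ext})^N$, put
$$W_N\mathbf v=\sum_{k=0}^{N-1}F^{N-1-k}Hv_k.$$
Given $\kappa>0$, let $\mathcal D$ be the set of words with $\|\mathbf v\|\le\kappa\|W_N\mathbf v\|$. Then $\mathcal V=W_N\mathcal D$ is closed and contains $0$. A *block NAC* consists of an observer
$$\hat x_{k+1}=F\hat x_k+Hv_k+L\big(y(kh)-C\hat x_k\big)$$
and the following rule. At each step $k=jN$, choose any $\mathbf v\in\mathcal D$ with
$$W_N\mathbf v\in\phi_{\mathcal V}(-F^N\hat x_{jN}), \tag{3}$$
and apply its entries during the next $N$ sampling intervals.

Let $\zeta(t)=(x(t),\hat x_{\lfloor t/h\rfloor})$. The closed loop is *$\beta$-stable with bias $\omega$* if there are $\beta'>\beta$ and $c_1,c_2>0$ such that all solutions satisfy
$$\|\zeta(t)\|\le c_1e^{-\beta't}\|\zeta(0)\|+c_2\|\Delta_{[0,t]}\|_\infty+\omega,\qquad t\ge0. \tag{4}$$
For $\Delta=0$, this gives global exponential practical stability ($\omega$-GEPS) as in [1]. For $\omega=0$, it gives global exponential stability (GES) and input-to-state stability.

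**Lemma 1.** *Let $r(F-LC)<e^{-\beta h}$, $0\le\theta<e^{-\beta hN}$, $c_0>0$ and $d\ge0$. Suppose that each $x\in\mathbb R^n$ admits a word with*
$$\|\mathbf v\|\le c_0\|x\|,\qquad\|F^Nx+W_N\mathbf v\|\le\theta\|x\|+d. \tag{5}$$
*Then, for a suitable $\kappa$, the closed loop is $\beta$-stable with bias $cd$, where $c$ is independent of $d$ and $\mathcal Q$.*

**Proof.** Choose $\theta'\in(\theta,e^{-\beta hN})$ and $\kappa=c_0/(\theta'-\theta)$. If the word in (5) is not in $\mathcal D$, then $\|W_N\mathbf v\|\le(\theta'-\theta)\|x\|$, and we replace it by the zero word. Hence $\operatorname{dist}(-F^Nx,\mathcal V)\le\theta'\|x\|+d$ for all $x$.

The error $\tilde x_k=x_k-\hat x_k$ satisfies $\tilde x_{k+1}=(F-LC)\tilde x_k+\delta_k$ with $\|\delta_k\|\le c\|\Delta\|_\infty$. By (3),
$$\|x_{(j+1)N}\|\le\theta'\|x_{jN}\|+(\theta'+\|F^N\|)\|\tilde x_{jN}\|+d+c\|\Delta\|_\infty .$$
Choose $\beta'>\beta$ with $e^{-\beta'h}>\max\{\theta'^{1/N},r(F-LC)\}$. Iterating both recursions gives (4) at the beginnings of the blocks. Since $0\in\mathcal V$, the selected word has norm at most $2\kappa\|F^N\hat x_{jN}\|$. This extends the estimate to all times. ∎

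### 2.3. The optimal decay factor

For any real pair $(F,H)$ with actions in $\mathcal U_l^\lambda$, define
$$E_N=\sup_{x\ne0}\inf_{\mathbf v}\frac{\|F^Nx+W_N\mathbf v\|}{\|x\|},\qquad \varrho(F,H)=\lim_{N\to\infty}E_N^{1/N}.$$
Concatenating words gives $E_{N+M}\le E_NE_M$, so the limit exists. It is invariant under changes of coordinates, and $\varrho(F,H)\le r(F)$. When $F=F_1\oplus F_2$, we write $H_1,H_2$ for the corresponding blocks of $H$.

**Lemma 2.** *(i) If $\rho>\varrho(F,H)$, then (5) holds for some $N$ with $d=0$ and $\theta<\rho^N$. Moreover, there is $c$ such that every $x_0$ admits an input sequence with*
$$\|x_k\|+\|v_k\|\le c\rho^k\|x_0\|,\qquad k\ge0. \tag{6}$$
*(ii) If $F=F_1\oplus F_2$, then $\varrho(F,H)\le\max\{r(F_1),\varrho(F_2,H_2)\}$.*

**Proof.** Choose $N$ and $\theta$ with $E_N<\theta<\rho^N$. The open sets $\{x:\|F^Nx+W_N\mathbf v\|<\theta\|x\|\}$ cover the compact shell $1\le\|x\|\le\lambda$, so finitely many words suffice there. Scaling them by $\lambda^{\mathbb Z}$ gives (5), and iteration gives (6). For (ii), apply (6) to the second subsystem and use variation of constants in the first. ∎

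The next lemma is the usual duality argument behind [11, 12].

**Lemma 3.** *If $F$ is invertible and all its eigenvalues are $\mathcal U$-controllable, then the vectors $F^kHu_i$, with $k\ge0$ and $1\le i\le p$, positively span $\mathbb R^n$.*

**Proof.** It suffices to show that the closed convex cone $K=\{w:w^\top F^kHu_i\le0\ \text{for all }k,i\}$ is trivial. It is invariant under $F^\top$. If the invariant subspace $K\cap(-K)$ were nonzero, its complexification would contain a left eigenvector annihilating every $Hu_i$. Thus $K$ is pointed.

If $K\ne\{0\}$, choose a linear functional $f$ that is positive on $K\setminus\{0\}$. By Brouwer's theorem, $w\mapsto F^\top w/f(F^\top w)$ has a fixed point in $K\cap\{f=1\}$. This is a left eigenvector with a positive eigenvalue that violates the sign condition. ∎

## 3. Stability Analysis of Block Nearest-Action Control

We first treat eigenvalues of one modulus and then combine different moduli.

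### 3.1. Eigenvalues of a common modulus

Consider a group $\mathcal G$ and real matrices $J,H$ with the following properties.

- **(G1)** $\mathcal G$ is a closed subgroup of $GL_n(\mathbb R)$ containing $\lambda I$. Its elements are simultaneously diagonalizable over $\mathbb C$, and the eigenvalues of each element have a common modulus.
- **(G2)** $J$ commutes with $\mathcal G$. There is a $\mathcal G$-invariant splitting $\mathbb R^n=X^0\oplus\dots\oplus X^{n-1}$ with $JX^j=X^{j+1}$, where $X^n=\{0\}$.
- **(G3)** If $b_i$ is the component of $Hu_i$ in $X^0$, the vectors $gb_i$, with $g\in\mathcal G$ and $1\le i\le p$, positively span $X^0$.

By (G1), $\Gamma=\mathcal G/\lambda^{\mathbb Z}$ is a closed subgroup of a torus, hence a compact abelian Lie group. We regard its continuous characters as functions on $\mathcal G$.

**Lemma 4.** *Assume (G1)–(G3). There are $\gamma<1$ and a finite set $\mathcal X$ of nontrivial characters of $\Gamma$ such that*
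$$\varrho(Se^{\tau J},H)\le\gamma\,r(S)$$
*whenever $\tau>0$, $S\in\mathcal G$, and $\chi(S)\ne1$ for all $\chi\in\mathcal X$. If the Lie algebra of $\mathcal G$ contains an invertible matrix $Y$, then such a set $\mathcal X$ exists for every $\gamma>0$.*

**Proof.** Equip $\Omega=\Gamma\times[0,1]$ with a product metric that is invariant on $\Gamma$. Let $|\cdot|$ be the product of Haar probability measure and Lebesgue measure. An *atom* is a vector $ge^{tJ}b_i$ with parameters $(g,t)\in\mathcal G\times(0,1)$. Its *location* is the image of $(g,t)$ in $\Omega$.

*Step 1: representations avoiding a small set.* Put $\varepsilon_0=0$ if $Y$ exists, and $\varepsilon_0=1/4$ otherwise. We claim that there are an integer $\ell\ge1$ and $\eta\in(0,1)$ with the following property.

> **(P)** If $Z\subset\Omega$ is closed, $|Z|\le\eta$, and $1\le\|z\|\le\lambda$, then $z$ is within distance $\varepsilon_0$ of a sum of at most $\ell$ atoms, each located outside $Z$ and with $\|g\|\le\ell$.

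By (G3), the cone generated by the atoms contains every subspace $e^{tJ}X^0$, $0<t<1$. Since $e^{tJ}$ is polynomial in $t$, the sum of these subspaces contains each $J^jX^0=X^j$. Thus the atoms positively span $\mathbb R^n$. The set of atoms is invariant under $\lambda^{\mathbb Z}$, and the numbers $k\lambda^{-j}$, with $k,j\in\mathbb N$, are dense in $[0,\infty)$. Hence finite sums of atoms are dense in $\mathbb R^n$. By compactness, it suffices to prove (P) for $z$ near a given point $z_0$ of the shell.

Suppose $\varepsilon_0=1/4$. Take a sum of atoms within $1/8$ of $z_0$. The error stays below $1/4$ when $z$ and the parameters of the atoms vary in small neighborhoods. If $\eta$ is less than the measure of each corresponding neighborhood in $\Omega$, all locations can be chosen outside $Z$.

Suppose $Y$ exists. Choose atoms $a_1,\dots,a_n$ forming a basis. The map $(t_1,\dots,t_n)\mapsto\sum_je^{t_jY}a_j$ has an invertible derivative at $0$, with columns $Ya_j$. It is therefore a diffeomorphism from a neighborhood of $0$ onto an open set $O$. By density, $z_0/2$ is a point of $O$ plus a finite sum of atoms. Consequently, for some $q$ and indices $i_1,\dots,i_q$, the map
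$$\Phi\big((g_j,t_j)_{j=1}^q\big)=\sum_{j=1}^q g_je^{t_jJ}b_{i_j}$$
is a submersion at a point where its value is $z_0/2$.

Take a relatively compact open neighborhood $V$ of this point that projects injectively into $\Omega^q$, and pull back the product measure to $V$. In suitable local coordinates $\Phi$ is a projection. Hence there are a ball $\mathbb B$ centered at $z_0/2$ and $c_*>0$ such that $V\cap\Phi^{-1}(M)$ has measure at least $c_*\operatorname{vol}M$ for every Borel set $M\subset\mathbb B$.

Let $M$ consist of the points of $\mathbb B$ not attained by any tuple in $V$ whose locations all avoid $Z$. It is Borel, since those tuples form an open set with $\sigma$-compact image. The remaining tuples have measure at most $q\eta$, so $\operatorname{vol}M\le q\eta/c_*$. Choose $\eta$ so that this is less than $\frac14\operatorname{vol}\mathbb B$. For $z$ near $z_0$, the set $\mathbb B\cap(z-\mathbb B)$ has volume at least $\frac12\operatorname{vol}\mathbb B$. It therefore contains a point $z'$ with $z'\notin M$ and $z-z'\notin M$. Thus $z$ is exactly a sum of $2q$ atoms located outside $Z$, which proves (P).

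*Step 2: approximating atoms by actions.* Let $F=Se^{\tau J}$, and let $D_N$ act on $X^j$ as multiplication by $(\tau N)^{-j}$. Then $D_NJD_N^{-1}=J/(\tau N)$, so
$$D_NF^kHu_i=S^ke^{(k/N)J}D_NHu_i,\qquad D_NHu_i\to b_i\quad(N\to\infty). \tag{7}$$
Call $k\in\{0,\dots,N-1\}$ a *slot*, and let $\pi_k\in\Omega$ be the image of $(S^k,k/N)$.

Fix $\varepsilon\in(0,1/4]$. If an atom with parameters $(g,t)$ is located near $\pi_k$, then $k/N$ is near $t$, and $\lambda^jS^kg^{-1}$ is near $I$ for some integer $j$. By (7), there is therefore $\delta>0$, independent of $S$ and $\tau$, with the following property for all large $N$. Each atom with $\|g\|\le\ell$ located within $\delta$ of $\pi_k$ is within $\varepsilon/\ell$ of $D_NF^kHv$ for some $v\in\mathcal U_l^\lambda$.

*Step 3: distribution of unused slots.* Choose a continuous partition of unity $f_1,\dots,f_P$ on $\Omega$ whose members have positive integrals and supports of diameter at most $\delta$. By the Stone–Weierstrass theorem, each $f_\alpha$ is uniformly within $\frac15\int f_\alpha$ of a finite linear combination of functions $\chi(g)t^j$. Let $\mathcal X$ be the set of nontrivial characters that occur. It does not depend on $S$ or $\tau$.

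If $\chi(S)\ne1$, summation by parts gives $N^{-1}\sum_{k<N}\chi(S)^k(k/N)^j\to0$. For the trivial character these averages are Riemann sums. Thus, for $S$ as in the statement and all large $N$,
$$\frac1N\sum_{k<N}f_\alpha(\pi_k)\ge\frac12\int f_\alpha,\qquad 1\le\alpha\le P. \tag{8}$$

Suppose that at most $\eta N/4$ slots have been used. Call $\alpha$ *exhausted* if fewer than $\ell$ unused slots satisfy $f_\alpha(\pi_k)>0$. Let $Z$ be the common zero set of the non-exhausted functions. The exhausted functions sum to $1$ on $Z$, so (8) gives
$$|Z|\le\frac2N\sum_{\alpha\text{ exhausted}}\ \sum_{k<N}f_\alpha(\pi_k)\le\frac2N\Big(\frac{\eta N}4+\ell P\Big)\le\eta$$
for large $N$, whichever slots were used.

Every location outside $Z$ has at least $\ell$ unused slots within distance $\delta$. We can therefore assign distinct unused slots to the atoms in (P). By Step 2 and scaling by $\lambda^{\mathbb Z}$, every $z\in\mathbb R^n$ is within $(\varepsilon_0+\varepsilon)\|z\|$ of a sum of at most $\ell$ vectors $D_NF^kHv$, with distinct unused slots $k$ and actions $v\in\mathcal U_l^\lambda$.

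*Step 4: iteration.* Start from $z=-D_NF^Nx$ and apply Step 3 to the successive remainders $\lfloor\eta N/(4\ell)\rfloor$ times. Give the remaining slots the zero action. This produces a word with
$$\|D_N(F^Nx+W_N\mathbf v)\|\le(\varepsilon_0+\varepsilon)^{\lfloor\eta N/(4\ell)\rfloor}\|D_NF^Nx\|.$$
The norms of $D_N^{\pm1}$ grow at most polynomially, and $r(F)=r(S)$. Therefore
$$\varrho(F,H)\le(\varepsilon_0+\varepsilon)^{\eta/(4\ell)}\,r(S).$$
The factor is less than $1$. Since $\eta$ and $\ell$ were chosen before $\varepsilon$, it can be made arbitrarily small when $\varepsilon_0=0$. ∎

### 3.2. Different moduli and resonance

Subsystems share the same input, so an action meant for one disturbs the other. The next lemma controls the slower subsystem late and cancels the effect on the faster one in advance, when much smaller actions suffice.

**Lemma 5.** *Let $0<a<b<R$ and $0<\rho<\rho'$. There is $\varepsilon>0$, depending only on these numbers, with the following property. Suppose $F=F_1\oplus F_2$, $r(F_1)<a$, and all eigenvalues of $F_2$ have modulus in $(b,R)$. If $\varrho(F_1,H_1)<\rho$ and $\varrho(F_2,H_2)<\varepsilon$, then $\varrho(F,H)<\rho'$.*

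**Proof.** Since $\varrho(F_1,H_1)<a$, we may assume $\rho\le a$. Choose, in this order, integers $\nu\ge1$ and $K\ge2$ and a number $\varepsilon\in(0,a)$ such that
$$a(a/b)^\nu\le\rho,\qquad a^{\nu+1}\rho^{K-1}<\rho'^{\,\nu+K},\qquad R(\varepsilon/R)^{1/(K(\nu+K))}<\rho'. \tag{9}$$
For an integer $T\ge1$, put $M=KT$, $t_j=(\nu+j)M$ and $N=t_K$. We use the disjoint windows
$$I_j=[jT,(j+1)T)\quad(0\le j<K),\qquad I_j'=[t_j,t_{j+1})\quad(1\le j<K).$$
Starting from the zero input, we fill them in the order $I_0,I_1',I_1,I_2',I_2,\dots$. All constants below are independent of $T$ and of the initial state $x=(x^1,x^2)$.

On $I_0$, use the first $T$ inputs given by (6) for subsystem 2, with rate $\varepsilon$ and initial state $\xi_0=x^2$. Let $z_j$ be the state of subsystem 1 at time $t_j$ under the input as it stands just after $I_{j-1}$ is filled. Then $\|z_1\|\le ca^{t_1}\|x\|$.

On $I_j'$, use the inputs $v_0,\dots,v_{M-1}$ given by (6) for subsystem 1, with rate $\rho$ and initial state $z_j$. Their contribution to $x_N^2$ is $F_2^{N-jT}\xi_j$, where
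$$\xi_j=\sum_{i<M}F_2^{jT-t_j-1-i}H_2v_i,\qquad\|\xi_j\|\le cb^{jT-t_j}\|z_j\|.$$
The bound uses $\rho<b$. Now fill $I_j$ with the first $T$ inputs given by (6) for subsystem 2, with rate $\varepsilon$ and initial state $\xi_j$. By linearity, the two windows together contribute at most
$$cR^{N-(j+1)T}\varepsilon^T\|\xi_j\| \tag{10}$$
to $\|x_N^2\|$. For $j=0$, the same expression bounds the joint contribution of $x^2$ and $I_0$.

The inputs on $I_j$ change subsystem 1 at time $t_{j+1}$ by at most
$$ca^{t_{j+1}-jT}\|\xi_j\|\le ca^M(a/b)^{t_j-jT}\|z_j\|\le c\rho^M\|z_j\|,$$
because $t_j-jT\ge\nu M$. Thus $\|z_{j+1}\|\le c\rho^M\|z_j\|$, and
$$\|x_N^1\|=\|z_K\|\le c\,(a^{\nu+1}\rho^{K-1})^M\|x\|.$$
We also have $\|z_j\|\le ca^{t_j}\|x\|$, so $\|\xi_j\|\le cR^{jT}\|x\|$. Summing (10) gives $\|x_N^2\|\le cR^N(\varepsilon/R)^T\|x\|$. Take $N$-th roots, let $T\to\infty$, and use (9). ∎

We call an eigenvalue $\mu$ *resonant* if $\mu^a\in\lambda^{\mathbb Z}$ for some integer $a\ge1$. At resonance many words have the same effect, which limits the decay rate.

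**Lemma 6.** *Let $\mu$ be an eigenvalue of $F$ with $\mu^a\in\lambda^{\mathbb Z}$, $a\ge1$. If $\varrho(F,H)<\rho<|\mu|$, then*
$$\frac{|\mu|}\rho\le e\Big(1+ap\log_\lambda\frac{|\mu|}\rho\Big). \tag{11}$$
*In particular, a resonant eigenvalue forces $\varrho(F,H)>0$.*

**Proof.** Let $w^*F=\mu w^*$ with $w\neq0$, and put $\vartheta=\rho/|\mu|$. For $\|x_0\|\le1$, the inputs in (6) give
$$\Big|w^*x_0+\sum_{k<N}\mu^{-k-1}w^*Hv_k\Big|\le c\vartheta^N.$$
Each nonzero summand has modulus at most $c$ and lies in one of $ap$ fixed geometric progressions of ratio $\lambda$. Discard the summands of modulus below $\vartheta^N$. The others take at most $P\le apN\log_\lambda(1/\vartheta)+c$ values. Their sum therefore takes at most
$$\binom{N+P}{N}\le\big(e(1+P/N)\big)^N$$
values. Thus this many discs of radius $(N+c)\vartheta^N$ cover $\{w^*x_0:\|x_0\|\le1\}$, which contains a segment of positive length. Comparing lengths, taking $N$-th roots and letting $N\to\infty$ gives (11). That inequality fails for small $\rho$, which proves the last claim. ∎

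### 3.3. Global exponential stabilization with logarithmically-extended actions

In the converse statements, a *causal controller* is any deterministic rule that computes the input from the output history.

**Theorem 1.** *Fix $\lambda>1$ and $h>0$, and let the actions lie in $\mathcal U_l^\lambda$. The following are equivalent.*

*(a) Every eigenvalue of $F$ is $\mathcal U$-controllable, observable and non-resonant.*

*(b) For every $\beta\ge0$, some block NAC makes the closed loop $\beta$-stable with zero bias.*

*(c) For every $\beta\ge0$, there are a constant $c$ and a causal controller using the samples $y(kh)$ such that $\|x_k\|\le ce^{-\beta hk}\|x_0\|$ for all $x_0$ and $k$, when $\Delta=0$.*

*For $0$-stability with zero bias, and hence GES, it suffices that the eigenvalues with $|\mu|\ge1$ be $\mathcal U$-controllable and observable, and that those with $|\mu|>1$ be non-resonant.*

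**Proof.** Suppose first that all eigenvalues of $F$ are $\mathcal U$-controllable and have one modulus. Write the multiplicative Jordan decomposition as $F=Se^J$, and let $\mathcal G$ be the closure in $GL_n(\mathbb R)$ of $\{\lambda^jS^k:j,k\in\mathbb Z\}$. Then (G1) holds.

Choose Jordan chains for $J$ in the eigenspaces of $S$, real for real eigenvalues and conjugate for conjugate ones. Let $X^0$ be the space of real vectors in the span of the generators of the chains, and put $X^j=J^jX^0$. This gives (G2). The projection onto $X^0$ intertwines $F$ with $S|_{X^0}$, so left eigenvectors of $S|_{X^0}$ lift to left eigenvectors of $F$. Lemma 3 then gives (G3).

The powers of $S$ are dense in $\Gamma$, so $\chi(S)\ne1$ for every nontrivial character. Lemma 4 yields
$$\varrho(F,H)<r(F). \tag{12}$$

Assume in addition that no eigenvalue is resonant, and diagonalize $\mathcal G$. If some diagonal entry vanished on the whole Lie algebra, that entry would equal $1$ on the identity component $\mathcal G^0$. Since $\Gamma$ has finitely many components, $S^a\in\lambda^{\mathbb Z}\mathcal G^0$ for some $a\ge1$. The corresponding eigenvalue would then be resonant. Hence each diagonal entry vanishes only on a proper subspace of the Lie algebra. An element outside these finitely many subspaces is invertible, and Lemma 4 yields
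$$\varrho(F,H)=0. \tag{13}$$

In general, split $F$ into spectral blocks by modulus, and add the blocks in increasing order. By Lemma 5, adding a block that satisfies (13) does not increase $\varrho$. Under (a) we obtain $\varrho(F,H)=0$. Observability allows $r(F-LC)$ to be arbitrarily small, so Lemmas 1 and 2 give (b).

Under the hypotheses of the last assertion, apply the same procedure to the blocks of modulus at least $1$, using (12) for the block of modulus $1$. Adding the stable part by Lemma 2(ii) gives $\varrho(F,H)<1$. Lemma 1 then applies with $\beta=0$.

Statement (b) implies (c) by taking $\hat x_0=0$. Finally, assume (c). Then $\varrho(F,H)=0$, so Lemma 6 excludes resonance. If a left eigenvector $w$ annihilates every $Hu_i$, then $w^*x_k=\mu^kw^*x_0$. If $\mu>0$ and $w^\top Hu_i\le0$ for all $i$, then $w^\top x_k\le\mu^kw^\top x_0$, and we may choose $w^\top x_0<0$. Since $\mu\ne0$, both cases contradict (c).

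If an eigenvector $v$ lies in $\ker C$, the initial states $0$, $\operatorname{Re}v$ and $\operatorname{Im}v$ produce the same outputs and hence the same inputs. The differences of their trajectories are the real and imaginary parts of $\mu^kv$, again contradicting (c). ∎

**Remark 1.** The proof of $\varrho(F,H)<1$ does not use the fact that $F$ is a matrix exponential. It applies to every stabilizable discrete-time pair, every $\mathcal U$ that positively spans $\mathbb R^m$, and all but countably many $\lambda>1$. When the state is measured, a memoryless feedback then exists. Indeed, fix $\rho\in(\varrho(F,H),1)$ and let
$$V(x_0)=\inf\sum_{k\ge0}\rho^{-k}(\|x_k\|+\|v_k\|),$$
with the infimum over input sequences in $\mathcal U_l^\lambda$. By (6), applied with a smaller rate, $\|x\|\le V(x)\le c\|x\|$. Moreover,
$$V(x)=\|x\|+\inf_v\{\|v\|+\rho^{-1}V(Fx+Hv)\}.$$
Each $x$ therefore admits an action with $V(Fx+Hv)\le\rho V(x)$. Thus the infimal quantization density for static state feedback is zero once the Lyapunov function in the problem of [5] need not be quadratic.

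We now fix the ratio and vary the period. The next theorem removes the frequency-domain hypothesis of [1]. Resonant periods can be dense, but only a locally finite set of them prevents GES.

**Theorem 2.** *Let $\lambda>1$ and $\beta\ge0$, with $\beta=0$ if $A$ is singular. The following are equivalent.*

*(a) Condition (H$_\beta$) holds.*

*(b) For every $h$ outside a locally finite set, some block NAC with actions in $\mathcal U_l^\lambda$ makes the closed loop $\beta$-stable with zero bias.*

*(c) Some causal controller, sampled or not, with values in the convex cone generated by $\mathcal U$, gives $e^{\beta t}x(t)\to0$ for every $x(0)$ when $\Delta=0$.*

**Proof.** Clearly (b) implies (c). The three eigenvector arguments at the end of the preceding proof, with $e^{st}$ in place of $\mu^k$, show that (c) implies (a).

Assume (a). Split the part of $(A,B)$ with $\operatorname{Re}s\ge-\beta$ into spectral blocks $(A_j,B_j)$ with real parts $\sigma_1<\sigma_2<\cdots$. By the restriction on $\beta$, only $A_1$ can be singular, and in that case $\sigma_1=\beta=0$.

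For one block, write $A_j=A_s+J$ with commuting semisimple and nilpotent parts. Let $\mathcal G$ be the closed group generated by $\lambda I$ and $\{e^{tA_s}:t\in\mathbb R\}$. Properties (G1)–(G3), with input matrix $B_j$, follow as in Theorem 1, by applying Lemma 3 at any one regular period. If $A_j$ is invertible, then $A_s$ is an invertible element of the Lie algebra.

For a nontrivial character of $\Gamma$, we have $\chi(e^{tA_s})=e^{\mathrm i\omega_\chi t}$ with $\omega_\chi\ne0$, because the flow is dense in $\Gamma$. Hence $\chi(e^{hA_s})=1$ only for $h$ in an arithmetic progression. Lemma 4, with $S=e^{hA_s}$ and $\tau=h$, gives
$$\varrho(e^{A_jh},B_j)\le\gamma e^{\sigma_jh}$$
outside a locally finite set of periods. This holds for some $\gamma<1$. If $A_j$ is invertible it holds for every $\gamma>0$, with an exceptional set depending on $\gamma$.

Fix $h_0>0$, and take all limits as $h\to h_0$ with $h\ne h_0$. We have shown that $\varrho(e^{A_jh},B_j)\to0$ for each invertible block. Let $\varrho_j(h)$ be the decay factor of the first $j$ blocks together. We claim that
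$$\limsup\varrho_j(h)<e^{-\beta h_0}. \tag{14}$$
For $j=1$, the upper limit is either $0$, or at most $\gamma<1=e^{-\beta h_0}$. Given (14) for $j$, choose
$$\limsup\varrho_j(h)<\rho<\rho'<e^{-\beta h_0},\qquad e^{\sigma_jh_0}<a<b<e^{\sigma_{j+1}h_0}<R.$$
The number $\varepsilon$ in Lemma 5 is independent of $h$. That lemma therefore gives $\varrho_{j+1}(h)<\rho'$ in a punctured neighborhood of $h_0$, completing the induction.

All periods in a small punctured neighborhood of $h_0$ are regular. By (14) and Lemma 2(ii), the set
$$\mathcal E=\{h>0:\varrho(F,H)\ge e^{-\beta h}\}$$
has no accumulation point in $(0,\infty)$. In particular, its complement contains an interval. Every sufficiently small $h$ has an integer multiple $kh$ in that interval. Holding each action for $k$ samples then shows that $h\notin\mathcal E$. Thus $\mathcal E$ is locally finite.

For regular $h\notin\mathcal E$, condition (H$_\beta$) provides $L$ with $r(F-LC)<e^{-\beta h}$. Lemmas 1 and 2 give (b). ∎

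**Remark 2.** Neither restriction in Theorem 2 can be dropped. If $A$ has a real eigenvalue $s>0$, the period $h=b\ln\lambda/s$, with $b\in\mathbb N$, gives the eigenvalue $\mu=\lambda^b$. By (11), GES would force $\lambda^b\le e(1+pb)$, which fails for all large $b$. So the exceptional set is infinite. If $A$ is singular and $\beta>0$, then (11) with $\mu=1$ forces $e^{\beta h}\le e(1+p\beta h/\ln\lambda)$, which fails for all large $h$.

### 3.4. Practical stabilization with uniformly-extended and general actions

For general scaling factors we assume that there are $\Lambda>1$ and $q_*\ge0$ such that
$$\mathcal Q\cap[\xi/\Lambda,\xi]\ne\emptyset\qquad\text{for all }\xi>q_*. \tag{15}$$
The sector bound assumed in [1] forces the factors $0<q_1<q_2<\cdots$ to be unbounded with bounded consecutive ratios. Hence (15) holds there with $q_*=q_1$. The logarithmic extension satisfies (15) with $q_*=0$. The next result follows from the preceding analysis by standard rounding and pulse modulation.

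**Theorem 3.** *Let $\beta\ge0$ and assume (H$_\beta$).*

*(i) For every regular $h$ and every $\lambda>0$, some block NAC with actions in $\mathcal U_u^\lambda$ makes the closed loop $\beta$-stable with bias $c\lambda$, where $c$ is independent of $\lambda$.*

*(ii) If (15) holds, there is $h^*>0$ such that, for every $h<h^*$, some block NAC with actions in $\mathcal U^{\rm ext}$ makes the closed loop $\beta$-stable with bias $cq_*$. The constants $h^*$ and $c$ depend on $\mathcal Q$ only through $\Lambda$.*

**Proof.** Fix a regular period, and let $(F_u,H_u)$ be the spectral part of $(F,H)$ with $|\mu|\ge e^{-\beta h}$. Choose $\sigma>0$ so that no eigenvalue of $\sigma F_u$ is resonant for the ratio $2$. Only countably many values of $\sigma$ are excluded. The proof of Theorem 1 gives $\varrho(\sigma F_u,H_u)=0$ for this ratio.

If $(\xi_k,v_k)$ is a trajectory of that pair, then $(\sigma^{-k}\xi_k,\sigma^{-k-1}v_k)$ is a trajectory of $(F_u,H_u)$. Its inputs lie on the rays $\mathbb R_{\ge0}u_i$, and by (6) it can be made to decay at any exponential rate. The remaining modes have modulus below $e^{-\beta h}$. Hence (5) holds for some $N$ with $\mathcal Q=[0,\infty)$, $d=0$ and $\theta<e^{-\beta hN}$.

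For (i), round every magnitude down to a multiple of $\lambda$. Then (5) holds with $d=\sqrt N\,\|W_N\|\lambda$, and Lemma 1 applies.

For (ii), keep the unrounded construction at one regular period. It provides a time $T$ and, for each $x$, an input $u$ with $N_0$ constant pieces on the rays. This input satisfies $\|u\|_\infty\le c_0\|x\|$ and gives $\|x(T)\|\le\theta\|x\|$, where $\theta<e^{-\beta T}$.

Take a new, small period $h$ and put $N=\lceil T/h\rceil$. If $\Lambda c_0\|x\|\le q_*$, use the zero word, whose terminal state has norm at most $cq_*$. Otherwise, (15) gives $q\in\mathcal Q$ with $c_0\|x\|\le q\le\Lambda c_0\|x\|$.

On a piece where $u=\alpha qu_i$ with $0\le\alpha\le1$, number the sampling intervals contained in that piece by $k=1,2,\dots$. Apply $qu_i$ on the $k$-th interval if $\lfloor k\alpha\rfloor>\lfloor(k-1)\alpha\rfloor$. Apply zero on all other intervals. Extend $u$ by zero after $T$. The resulting input $\tilde u$ satisfies
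$$\Big\|\int_0^t(\tilde u-u)\Big\|\le3N_0hq,\qquad 0\le t\le Nh.$$
Integration by parts bounds its terminal state by $(e^{\|A\|h}\theta+ch)\|x\|$, with $c$ independent of small $h$. For small $h$, this factor is less than $e^{-\beta(T+h)}\le e^{-\beta hN}$, and $h$ is regular. The word has norm at most $\sqrt N\Lambda c_0\|x\|$, so Lemma 1 completes the proof. ∎

Condition (H$_\beta$) is also necessary in Theorem 3. The eigenvector obstructions apply to arbitrarily large initial states, for which a fixed bias is negligible.

## 4. Illustrative Examples

**Example 1 (coarse actions).** Take $\dot x=x+u$, $y=x$ and $\mathcal U=\{1,-1\}$. For $h=\ln2$, the sampled plant is $x_{k+1}=2x_k+v_k$. Quadratic stabilization requires $\lambda\le3$ [5]. Theorem 1 gives every decay rate whenever $\lambda$ is not a rational power of $2$, for instance when $\lambda=10^6$.

Now fix $\lambda=10$. For $h=\ln10$, exponential stabilization is impossible, because (11) would give $10\le3e$. For the longer period $h=\ln11$ there is no resonance, and every decay rate is attainable.

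**Example 2 (failure of the static law).** Proposition 2 of [1] concerns the law $u=\phi_{\mathcal U^{\rm ext}}(-y)$ for a controllable and observable plant with transfer function $G$ and positively spanning directions. It asserts $\omega$-GEPS under three conditions:

- $k_1\|z\|^2\le\langle z,\phi_{\mathcal U^{\rm ext}}(z)\rangle\le k_2\|z\|^2$ outside the cell of the zero action;
- $G(I+k_1G)^{-1}\in H^\infty$;
- $(I+k_2G)(I+k_1G)^{-1}$ is strictly positive real.

Identify $\mathbb R^2$ with $\mathbb C$, and read complex coefficients as real $2\times2$ matrices. Let $\mathcal U$ be the cube roots of unity and $\mathcal Q=\{0,1,2,4,\dots\}$, with ties rounded upward. The nearest-level quantizer satisfies $\frac23\xi\le Q(\xi)\le2\xi$ for $\xi\ge\frac12$. The projection of $z$ on its nearest direction lies in $[\|z\|/2,\|z\|]$. So the first condition holds with $k_1=1/6$ and $k_2=2$. Put
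$$k=\frac{13}{12},\qquad\delta=\frac{11}{12},\qquad w=\frac{3-5\mathrm i}9,\qquad b=\frac1{k-w}=\frac{36}{27+20\mathrm i},$$
and consider the controllable and observable plant
$$\dot x=b(wx+u),\qquad y=x.$$
Then $T(s):=G(I+kG)^{-1}=b/(s+1)$, and $\delta\|T\|_{H^\infty}=33/\sqrt{1129}<1$. The other two conditions follow from
$$G(I+k_1G)^{-1}=T(I-\delta T)^{-1},\qquad(I+k_2G)(I+k_1G)^{-1}=(I+\delta T)(I-\delta T)^{-1}.$$

However, $z_0=1/w=(27+45\mathrm i)/34$ has argument in $(0,\pi/3)$ and real part in $(3/4,3/2)$. Therefore $\phi_{\mathcal U^{\rm ext}}(2^jz_0)=2^j$, and $x=-2^jz_0$ is a closed-loop equilibrium for every integer $j\ge0$. These equilibria are unbounded, so the loop is not $\omega$-GEPS for any $\omega$. The reason is that the inner-product sector bound does not constrain the component of the action orthogonal to $y$.

The same plant and actions satisfy the hypotheses of Theorem 3(ii). With sufficiently fast sampling, block NAC achieves exponential practical stability at any prescribed rate.

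## 5. Conclusion

Block nearest-action control exponentially stabilizes every linear plant that satisfies the necessary condition (H$_0$), with any logarithmic ratio and any sampling period outside a locally finite set. At a fixed period, for an observable and $\mathcal U$-controllable sampled plant, resonance is the only obstacle to arbitrarily fast decay. Uniform and general extensions give exponential practical stability at regular and at small periods, respectively. Our proofs do not estimate the block length or the transient constant, and they do not determine the exact decay factor at resonance. We leave these questions open.
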